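# The Query Complexity of Normalizing Submodular Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A *Submodular Point Process (SPP)* gives each set a probability proportional to the value of a non-negative submodular function. Iyer and Bilmes showed that its log-partition function can be approximated within $O(\log n)$. We determine the number of function evaluations needed for additive error $\epsilon$. Up to a power of $\log\log(1/\epsilon)$, it is
$$\epsilon^{-2}\,(\log(1/\epsilon))^{-8/3}.$$
The upper bound is attained by a randomized polynomial-time algorithm whose number of queries does not depend on $n$. The lower bound holds for all adaptive randomized algorithms, even on monotone functions. We also show that every non-adaptive method, including Monte Carlo with learned control variates, needs asymptotically more queries than our algorithm.

## 1 Introduction

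Coverage, diversity and information are commonly modeled in machine learning by submodular functions. Given a ground set $V$ of $n$ items, $f:2^V\to\mathbb R$ is submodular if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$, and supermodular if $-f$ is submodular. Most of the literature concerns optimizing such functions. Iyer and Bilmes [9] proposed using a non-negative submodular $f$ as a probabilistic model,
$$P(X)=f(X)/Z_f,\qquad Z_f=\sum_{X\subseteq V}f(X). \tag{1}$$
Marginals and conditionals of this model are ratios of sums of the same form, so inference reduces to computing partition functions. In this paper we ask how many evaluations of $f$ this takes.

## 2 Submodular Point Processes

We assume an oracle for the exact values of $f$, and unit-cost arithmetic. We call $\hat Z$ an *$\epsilon$-estimate* if $e^{-\epsilon}Z_f\le\hat Z\le e^{\epsilon}Z_f$. An algorithm must return one with probability at least $2/3$ for every $f$. Throughout, $\epsilon$ is below a small absolute constant, $\ell=\ln(1/\epsilon)$, and implied constants are absolute.

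**Existing Work:** Theorem 1 of [9] achieves $|\log\hat Z-\log Z_f|=O(\log n)$ by replacing $f$ with a simpler function. Sampling does much better. Feige, Mirrokni and Vondrák [5] proved that every non-negative submodular $f$ satisfies
$$\max_X f(X)\le 4\mu(f),\qquad\text{where } \mu(f)=2^{-n}Z_f, \tag{2}$$
so $O(\epsilon^{-2})$ uniform samples give an $\epsilon$-estimate. Recently, Adamczyk, Ueltzen and Vondrák [1] showed that a fixed family of $n^{O(\epsilon^{-4}\log(1/\epsilon))}$ queries suffices, with no randomness.

The closest work to ours is by Feldman and Vondrák [7]. They learn a submodular $f:2^V\to[0,1]$ to $L_2$ error $\delta$ from $2^{\tilde O(\delta^{-4/5})}\log n$ uniform examples. Using their hypothesis as a control variate gives an $\epsilon$-estimate from $\epsilon^{-2}\ell^{-5/2+o(1)}+O(\epsilon^{-1}\log n)$ samples. This is the best dependence on $\epsilon$ that we can derive from earlier work.

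Our contributions are as follows. **1)** We prove that non-adaptive algorithms need $\Omega(\epsilon^{-2}\ell^{-5/2})$ queries. **2)** We prove that all algorithms need $\Omega(\epsilon^{-2}\ell^{-8/3}(\log\ell)^{-16/3})$ queries. **3)** We give an algorithm that makes $O(\epsilon^{-2}\ell^{-8/3}(\log\ell)^{16/3})$ queries for every $n$ and every non-negative submodular $f$. The same bound holds for marginals and conditionals.

Both main bounds need more than a statement about approximating $f$ in norm. The algorithm must know *where* its approximation is wrong, which we arrange through pointwise upper and lower envelopes. The lower bound must prevent one query from returning the sum of many unknown quantities, which we arrange by combining them through a maximum.

**Notation:** Let $D_if(X)=f(X\cup i)-f(X\setminus i)$ and $D_{ij}=D_iD_j$. Submodularity means that each $D_if$ is non-increasing. The multilinear extension $F(x)$ is the mean of $f$ under the product distribution with marginals $x$. It is concave along non-negative directions, since all its second partial derivatives are non-positive. Let $\chi_i(X)=1$ if $i\in X$ and $-1$ otherwise, and let $\chi_T=\prod_{i\in T}\chi_i$ be the Fourier basis. Norms and expectations of set functions refer to the uniform distribution unless indicated.

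## 3 Probabilistic Inference

We begin with the hardness results and state the approximation guarantee. We then construct the envelopes and give the algorithm.

### 3.1 Hardness And Approximation Factors

Both lower bounds use the antichain argument of Erdős [4].

**Lemma 1.** *Let $f_z$, $z\in\{0,1\}^m$, take values in $[0,\beta]$. Suppose that changing any bit from 0 to 1 lowers $\mu(f_z)$ by at least $\gamma/m$, and that $400\le m\le(\gamma/(100\epsilon\beta))^2$. For uniformly random $z$, a procedure that reads at most $m/20$ bits in expectation returns an $\epsilon$-estimate with probability less than $1/2$.*

*Proof.* With probability at least $9/10$, at least $m/2$ bits stay unread. Condition on such an execution. The unread bits are uniform. The completions for which the output is correct have their means in an interval of length $2\epsilon\beta$. Every chain of them therefore has at most $2\epsilon\beta m/\gamma+1$ members, so they split into that many antichains. By Sperner's theorem, their fraction is at most $(2\epsilon\beta m/\gamma+1)/\sqrt{m/2}<1/10$. ∎

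The first application hides the bits in one level of the cube, as in [6].

**Lemma 2.** *If $n\ge 7\ell$, every non-adaptive algorithm needs $\Omega(\epsilon^{-2}\ell^{-5/2})$ queries.*

*Proof.* We use $t=2\lceil2\log_2(1/\epsilon)\rceil$ items and let $f$ ignore the rest. If the algorithm makes $N$ queries, some level $a\in[t/2,t/2+\sqrt t]$ receives at most $N/\sqrt t$ of them in expectation. This level has measure $\Omega(t^{-1/2})$. Split it into $m$ nearly equal classes. Let $f_z(X)=\min(|X|,a)$, lowered by $z_c/4$ on class $c$.

This function is monotone and submodular, because the only second differences that increase start at $-1$ and increase by at most $1/2$. Lemma 1 applies with $\beta=t$, $\gamma=\Theta(t^{-1/2})$ and $m=\Theta(\epsilon^{-2}t^{-3})$. Hence $N/\sqrt t>m/20$. ∎

An adaptive algorithm can find the level $a$, so the general bound needs a different family. We construct it in Section 5.

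**Proposition 1.** *Let $M$ be a sufficiently large even integer, and put*
$$\lambda=\lceil\ln^2M\rceil,\quad w=M\lambda,\quad n=(Mw)^2,\quad b=Mw(w+1)/2.$$
*For every $1\le m\le2^{b/2}$ there are monotone submodular functions $f_z$, $z\in\{0,1\}^m$, on $n$ items, with values in $[0,O(n\log^2n)]$, such that:*

*(a) changing any bit from 0 to 1 lowers $\mu(f_z)$ by $\Omega(1/(\lambda m))$;*

*(b) each $X$ has a fixed list of bits such that $f_z(X)$ is determined by reading the list up to its first 1, or to its end if there is none.*

**Theorem 1.** *If $n\ge\ell^{4/3}$, every algorithm needs $\Omega(\epsilon^{-2}\ell^{-8/3}(\log\ell)^{-16/3})$ queries, even for monotone $f$.*

*Proof.* Take the least even $M$ with $b\ge4\log_2(1/\epsilon)$. Proposition 1 then uses $\Theta(\ell^{4/3}\lambda^{-2/3})$ items, where $\lambda=\Theta(\log^2\ell)$, and we let $f$ ignore the others. In Lemma 1 we have $\beta/\gamma=\Theta(\ell^{4/3}(\log\ell)^{8/3})$. Take $m=\lfloor(\gamma/(100\epsilon\beta))^2\rfloor$, which is at most $\epsilon^{-2}\le2^{b/2}$.

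Each newly read bit is 1 with probability $1/2$. By (b), a query can therefore be answered by reading at most two new bits in expectation. So more than $m/40$ queries are needed. ∎

Our main result matches this bound up to a power of $\log\ell$.

**Theorem 2.** *There is a randomized algorithm that, given any non-negative submodular $f$, returns an $\epsilon$-estimate of $Z_f$ with probability at least $9/10$. It runs in time $n\cdot\mathrm{poly}(1/\epsilon)$ and makes*
$$O\big(\epsilon^{-2}\,\ell^{-8/3}(\log\ell)^{16/3}\big)$$
*queries.*

### 3.2 Envelopes Of A Submodular Function

Here $f$ is submodular with values in $[0,1]$. Put $p=1/64$ and
$$b_i=|\partial_iF(p\mathbf 1)|+|\partial_iF((1-p)\mathbf 1)|.$$
The next lemma adapts the derivative bounds of [7]. Its use of four independent copies follows the boosting lemma of Goemans and Vondrák [8].

**Lemma 3.** *Let $\nu$ be a product distribution with marginals in $[1/4,3/4]$.*

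*(i) $\sum_ib_i\le256$, and $\|D_if\|_{L_4(\nu)}\le3b_i$ for all $i$.*

*(ii) If every item outside a set $H$ has $b_i\le\eta$ and marginal $1/2$, then $\sum_{i\ne j\notin H}\mathbb E_\nu(D_{ij}f)^2=O(\sqrt\eta)$, where both $i$ and $j$ range outside $H$.*

*Proof.* (i) Let $x$ be $p\mathbf 1$ or $(1-p)\mathbf 1$, and let $I=\{i:\partial_iF(x)>0\}$. Concavity gives
$$p\sum_{i\in I}\partial_iF(x)\le F(x)-F(x-p\mathbf 1_I)\le1.$$
Moving upward instead bounds the negative derivatives. Hence $\sum b_i\le4/p$.

Let $g=D_if$. Draw four independent pairs $A_r\subseteq B_r$, placing each item independently in both sets with probability $p$, in neither with probability $p$, and otherwise in $B_r$ only. Let $X,X'\sim\nu$ be independent of each other. An item lies in $X\setminus X'$ with probability at least $3/16>8p$. We can therefore couple so that every item in some $A_r$, or outside some $B_r$, lies in $X\setminus X'$.

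Then $A_r\subseteq X$ and $X'\subseteq B_r$, so $(g(X)-g(X'))_+\le g(A_r)-g(B_r)$. Multiplying these four inequalities and taking expectations gives $\mathbb E(g(X)-g(X'))_+^4\le b_i^4$. By symmetry and Jensen's inequality, $\|g-\mathbb E_\nu g\|_{L_4(\nu)}\le2^{1/4}b_i$. Also $|\mathbb E_\nu g|\le b_i$, since $g$ is monotone.

(ii) Number the items outside $H$ as $1,2,\dots$ by decreasing $b_i$. Then $b_i\le\min(\eta,256/i)$, so $\sqrt i\,b_i\le16\sqrt\eta$. For $g=D_if$, monotonicity gives $(D_jg)^2\le-2D_j(g|g|)$. By Cauchy–Schwarz,
$$\sum_{j<i}\mathbb E_\nu(D_jg)^2\le-4\,\mathbb E_\nu\Big[g|g|\sum_{j<i}\chi_j\Big]\le36\sqrt i\,b_i^2=O(\sqrt\eta\,b_i).$$
Now sum over $i$. ∎

Fix a small $\eta>0$, and put $s=\eta^{3/4}$ and $d=\lceil s^{-1}\ln(1/\eta)\rceil$. Suppose that
$$H\supseteq\{i:b_i>\eta\},\quad H'\supseteq H\cup\{i:b_i>\eta^2\},\quad |H|=O(\eta^{-1}),\quad |H'|=O(\eta^{-2}). \tag{3}$$
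Independently place each item of $H$ in $A$ with probability $s$, in $B$ with probability $s$, and otherwise in neither. Define
$$U(X)=\mathbb E_{A,B}\,[f(X\cup A)+f(X\cup B)-f(X\cup A\cup B)],$$
$$L(X)=\mathbb E_{A,B}\,[f(X\cup A)+f(X\setminus B)-f((X\cup A)\setminus B)].$$
Let $\Pi$ be the projection onto the span of the $\chi_T$ with $T$ in $\mathcal T=\{T\subseteq H':|T|\le2d\}$.

**Lemma 4.** *We have $L\le f\le U$ pointwise. Each of $\mathbb E(U-L)$, $\|U-\Pi U\|_2$ and $\|L-\Pi L\|_2$ is $O(\eta)$.*

*Proof.* The sets $A$ and $B$ are disjoint. Submodularity for the pair $X\cup A$, $X\cup B$ gives $f\le U$. For the pair $X$, $(X\cup A)\setminus B$ it gives $L\le f$.

Let $\nu_y$ have marginals $(1+y)/2$ on $H$ and $1/2$ elsewhere, and put $\varphi(y)=\mathbb E_{\nu_y}f$. For $|y|\le1/2$, Cauchy–Schwarz and Lemma 3(i) give
$$|\varphi''(y)|=\frac1{2(1-y^2)}\Big|\sum_{i\in H}\mathbb E_{\nu_y}\Big[D_if\sum_{j\in H\setminus i}(\chi_j-y)\Big]\Big|=O(\sqrt{|H|}).$$
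Hence $\mathbb E(U-L)=[\varphi(0)-\varphi(-s)]-[\varphi(2s)-\varphi(s)]=O(s^2\sqrt{|H|})=O(\eta)$.

Let $N_{\alpha,\alpha'}f(X)$ be the mean of $f$ after each item of $H$ is independently forced into $X$ with probability $\alpha$, or out of $X$ with probability $\alpha'$. Then
$$U=2N_{s,0}f-N_{2s,0}f,\qquad L=N_{s,0}f+N_{0,s}f-N_{s,s}f.$$
Let $g=N_{\alpha,\alpha'}f$ be one of these terms, and let $y=\alpha-\alpha'$. Derivatives outside $H$ commute with $N_{\alpha,\alpha'}$, which is a contraction from $L_2(\nu_y)$ to $L_2(\nu_0)$. The sets $T\notin\mathcal T$ fall into three groups, and we bound the sum of squared Fourier coefficients of $g$ on each.

- The sets $T\not\subseteq H'$ contribute at most $\sum_{i\notin H'}\|D_ig\|_2^2\le9\sum_{i\notin H'}b_i^2=O(\eta^2)$.
- The sets with $|T\setminus H|>d$ contribute at most $d^{-2}\sum_{i\ne j\notin H}\|D_{ij}g\|_2^2=O(s^2\sqrt\eta)=O(\eta^2)$.
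- For $|T\cap H|>d$, expand $f$ in the orthonormal product basis of $L_2(\nu_y)$. For $i\in H$, the operator sends $(\chi_i-y)/\sqrt{1-y^2}$ to $\theta\chi_i$, where $\theta=(1-\alpha-\alpha')/\sqrt{1-y^2}\le e^{-(\alpha+\alpha')}\le e^{-s}$. These sets contribute at most $e^{-2sd}\le\eta^2$. ∎

### 3.3 Efficient Algorithms For Probabilistic Inference

We use the lower envelope as a control variate and the gap between the envelopes as a sampling density. Combining these two devices is standard [10].

**Lemma 5.** *Suppose that we know $\tilde U,\tilde L$ in the range of $\Pi$, with $\|\tilde U-U\|_2$ and $\|\tilde L-L\|_2$ both $O(\eta)$. If $\delta\le\eta$, we can estimate $\mu(f)$ within $\delta$, with probability $0.98$, using $O(\eta^2/\delta^2)$ queries.*

*Proof.* Put $\omega=\eta+|\tilde U-\tilde L|$ and $\pi=\min(1,\omega)$. By Lemma 4, $\mathbb E\omega=O(\eta)$. Since $L\le f\le U$, we have $|f-\tilde L|\le\omega+e$ with $e=|\tilde U-U|+|\tilde L-L|$. Therefore
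$$\mathbb E\,(f-\tilde L)^2/\omega\le2\,\mathbb E\omega+2\,\mathbb Ee^2/\eta=O(\eta).$$
Also $\mathbb E(f-\tilde L)^2=O(\eta)$, because $0\le f-L\le2$ and $\mathbb E(f-L)=O(\eta)$. As $1/\pi\le1+1/\omega$, it follows that $\mathbb E(f-\tilde L)^2/\pi=O(\eta)$.

In one trial, draw a uniform $X$. With probability $\pi(X)$, query $f(X)$ and record $(f(X)-\tilde L(X))/\pi(X)$. Otherwise record 0. A trial has mean $\mu(f)-\mathbb E\tilde L$ and variance $O(\eta)$, and it makes a query with probability $O(\eta)$.

Average $\Theta(\eta/\delta^2)$ trials and add $\mathbb E\tilde L$, the constant coefficient of $\tilde L$. Abort if the number of queries exceeds 100 times the bound on its expectation. Chebyshev's and Markov's inequalities finish the proof. ∎

*Proof of Theorem 2.* There are four preparatory steps, each succeeding with probability at least $0.99$.

*Shrinking the ground set.* Assign the items independently and uniformly to $k=\lceil10^6/\epsilon^2\rceil$ blocks. For a set $Y$ of blocks, let $f'(Y)$ be the value of $f$ on their union. Then $f'$ is non-negative and submodular. Concavity, applied one block at a time, gives $\mu(f')\le\mu(f)$ for every assignment.

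Concavity and non-negativity also give $F(x\mathbf 1)\ge(1-|2x-1|)\mu(f)$. Averaging over assignments,
$$\mathbb E\,\mu(f')=\mathbb E_Y F\big(\tfrac{|Y|}k\mathbf 1\big)\ge(1-k^{-1/2})\mu(f).$$
By Markov's inequality, $\mu(f')\ge(1-\epsilon/10)\mu(f)$ with probability $0.99$. Replace $f$ by $f'$.

*Scaling.* By (2), the average $\hat\mu$ of $O(1)$ uniform samples is within a factor 2 of $\mu(f)$. Return 0 if $\hat\mu=0$. Otherwise divide $f$ by $8\hat\mu$, so that $0\le f\le1$ and $\mu(f)\ge1/16$.

*Finding $H$ and $H'$.* Put $\eta=C((\ln\ell)^2/\ell)^{4/3}$ for a large constant $C$. If $X$ has independent marginals $x$, then
$$\partial_iF(x\mathbf 1)=\mathbb E[f(X)(1_{i\in X}-x)]/(x(1-x)).$$
By Hoeffding's inequality, $O(\eta^{-4}\log k)$ shared samples estimate all the $b_i$ within $\eta^2/4$. Thresholding the estimates at $\eta/2$ and $\eta^2/2$ gives sets that satisfy (3).

*Learning the envelopes.* For large enough $C$,
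$$|\mathcal T|\le(|H'|+1)^{2d}=\exp O(\eta^{-3/4}\log^2(1/\eta))\le\epsilon^{-1/2}.$$
A constant number of queries gives bounded unbiased estimates of all the Fourier coefficients of $U$ and $L$ at once. Averaging $O(|\mathcal T|/\eta^2)$ repetitions on $\mathcal T$, and using Markov's inequality and Lemma 4, gives $\tilde U,\tilde L$ as in Lemma 5.

These steps make $O(1/\epsilon)$ queries in total. Apply Lemma 5 with $\delta=\epsilon/100$, undo the scaling, and multiply by $2^n$. The result is an $\epsilon$-estimate with probability at least $0.94$. It uses $O(\eta^2/\epsilon^2)$ queries and time $n\cdot\mathrm{poly}(1/\epsilon)$. ∎

**Marginals and Conditionals:** The sum $Z_f(A,B)=\sum_{A\subseteq X\subseteq B}f(X)$ is the partition function of the non-negative submodular function $X\mapsto f(A\cup X)$ on $B\setminus A$. Two runs of the algorithm therefore estimate $P(A\subseteq X\subseteq B)$ within a factor $e^{2\epsilon}$, however small it is. The same holds when conditioning on another such event of positive probability.

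## 4 Discussion

Theorems 1 and 2 show that, on large ground sets, the best error for $\log Z_f$ from $N$ queries is $N^{-1/2}(\log N)^{-4/3+o(1)}$. Submodularity thus allows a polylogarithmic saving over Monte Carlo and no more, and the full saving requires adaptivity. The bounds are asymptotic, and a power of $\log\log(1/\epsilon)$ separates them. Our algorithm is randomized, so it does not improve the deterministic bound of [1]. We have not treated cardinality or matroid constraints.

# Supplementary Material

## 5 The Hard Family

We prove Proposition 1, with asymptotics as $M\to\infty$. The use of many random overlapping constraints follows Talagrand [11] and Balcan and Harvey [2]. That maximizing over a lattice preserves supermodularity is due to Topkis [3]. We hide the bits at ties between maximizers, obtaining a function that is supermodular in a region containing the typical sets. We then extend it to the whole cube.

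### 5.1 Random Constraints

Let $\pi_s(y)=\Pr[\mathrm{Bin}(s,1/M)=b+y]$ and $K=\lceil1/(\lambda\pi_{n/2}(0))\rceil$.

**Proposition 2.** *We have $\ln K=O(M)$. Uniformly for $|s-n/2|\le Mw$, the quantity $\lambda K\pi_s(y)$ is $\Theta(1)$ for $0\le y\le2w$, is $O(e^{-y/(2w)})$ for $y\ge0$, and is $O(e^{3|y|/(2w)})$ for $y<0$.*

*Proof.* For $-Mw\le y\le2w$,
$$\frac{\pi_s(y+1)}{\pi_s(y)}=\frac{s-b-y}{(M-1)(b+y+1)}=\frac{1+O(1/(Mw))}{1+1/w+2(y+1)/(Mw^2)}.$$
This ratio is $e^{-(1+o(1))/w}$ on $[0,2w]$. In particular $\pi_s(0)=O(1/w)$, so $\lambda K\pi_{n/2}(0)=\Theta(1)$. Moreover,
$$\frac{\pi_{s+1}(0)}{\pi_s(0)}=\frac{1-1/M}{1-b/(s+1)}=1+O(1/(Mw)).$$
These facts give the estimate on $[0,2w]$. The other two follow from log-concavity, which gives $\pi_s(y)\le\pi_s(0)(\pi_s(1)/\pi_s(0))^y$.

Finally, $\pi_{n/2}$ has its mode at $-Mw/2$, with mass at least $1/(n+1)$. From there to 0 the successive ratios are at least $1-2/w$. So $\pi_{n/2}(0)\ge e^{-O(M)}$. ∎

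Draw sets $A_1,\dots,A_K$, putting each item in each set independently with probability $1/M$. Define
$$u_j(X)=|X\cap A_j|-b,\qquad \psi(y)=\tfrac w2\ln(1+e^{2y/w}),\qquad g(X)=\sum_j\psi(u_j(X)).$$
The function $g$ is monotone and supermodular. We have $\psi(y)\ge y_+$ and $\psi'\le\min(1,2\psi/w)$, and $\psi'(y)\ge1/2$ for $y\ge0$. Hence
$$\sum_j\psi'(u_j(X))\le2g(X)/w,\qquad |\{j:u_j(X)\ge0\}|\le4g(X)/w. \tag{4}$$

Call $X$ *balanced* if $\big||X|-n/2\big|\le Mw$. For a fixed balanced $X$, the $u_j(X)$ are independent. By Proposition 2, $g(X)$ has mean $O(Mw)$ and variance $O(Mw^2)$. So there is an absolute integer $c_0\ge1$ such that, with $\Lambda=c_0Mw$,
$$\Pr[g(X)>\Lambda]=O(1/M). \tag{5}$$

### 5.2 Hiding Bits At Ties

Put $\tau=40c_0M$ and $\mathcal G=\{X:g(X)\le5\Lambda\}$, which is closed under taking subsets. For $J\subseteq[K]$, define
$$\Phi(J,X)=\sum_{j\in J}u_j(X)-\sum_{l=1}^{|J|}(\tau-l),\qquad h(X)=\max_{|J|\le\tau}\Phi(J,X).$$
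If $J$ is a maximizer, deleting one index shows that $u_j(X)\ge0$ for all $j\in J$. Thus $0\le h\le g$, and by (4) maximizers have size at most $\tau/2$ on $\mathcal G$. Direct expansion gives
$$\Phi(J\cup J',X\cup X')+\Phi(J\cap J',X\cap X')\ge\Phi(J,X)+\Phi(J',X')+|J\setminus J'|\,|J'\setminus J|. \tag{6}$$

If $X$ has exactly two maximizers $J,J'$, its *key* consists of $\{J,J'\}$ and the set $X\cap\bigcup_{j\in J\triangle J'}A_j$. Let $r$ assign a bit to each key, and put
$$\xi_r(X)=\begin{cases}0&\text{if $X$ has one maximizer,}\\ (1+r(\text{key of }X))/4&\text{if it has exactly two,}\\ 1/2&\text{if it has more.}\end{cases}$$
Let $W_r=g+h+\xi_r$.

**Proposition 3.** *$W_r$ is supermodular on the subsets of any member of $\mathcal G$.*

*Proof.* It suffices to check $h+\xi_r$ on a square $X,\ X\cup i,\ X\cup l,\ X\cup\{i,l\}$ in $\mathcal G$. Label its corners $00,10,01,11$. By (6), the second difference of $h$ is a non-negative integer. That of $\xi_r$ is at least $-1$, so we may assume that $h$ is modular on the square. We must show $\xi_{00}+\xi_{11}\ge\xi_{10}+\xi_{01}$.

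Now (6) forces all maximizers at the four corners to form a single chain. On this chain define the non-decreasing functions
$$p(J)=|\{j\in J:i\in A_j\}|-(h_{10}-h_{00}),\qquad q(J)=|\{j\in J:l\in A_j\}|-(h_{01}-h_{00}).$$
At corner $xy$, the slack $h-\Phi(J,\cdot)$ equals its value at $00$ minus $xp(J)+yq(J)$. Its minimum over the corners is zero. So the sets of maximizers are
$$\mathcal M_{00}=\{p\le0,q\le0\},\quad\mathcal M_{10}=\{p\ge0,q\le0\},$$
$$\mathcal M_{01}=\{p\le0,q\ge0\},\quad\mathcal M_{11}=\{p\ge0,q\ge0\}.$$

Suppose first that $q=0$ on $\mathcal M_{10}\cup\mathcal M_{01}$. Then $\mathcal M_{10}\subseteq\mathcal M_{11}$ and $\mathcal M_{01}\subseteq\mathcal M_{00}$. If either inclusion is an equality of two-element sets $\{J,J'\}$, then $q(J)=q(J')$ shows that $l$ lies in no $A_j$ with $j\in J\triangle J'$, so the two keys agree. In every case $\xi_{10}\le\xi_{11}$ and $\xi_{01}\le\xi_{00}$. The case $p=0$ is symmetric.

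Otherwise, choose $J,J'\in\mathcal M_{10}\cup\mathcal M_{01}$ with $q(J)\ne0$ and $p(J')\ne0$. If one lay in $\mathcal M_{10}$ and the other in $\mathcal M_{01}$, then $p$ and $q$ would order them strictly in opposite ways. By symmetry, assume that both lie in $\mathcal M_{10}$.

Every $I\in\mathcal M_{01}$ then satisfies $J\subsetneq I\subsetneq J'$, which forces $p(J)=p(I)=0$ and $q(I)=q(J')=0$. Thus $\mathcal M_{00}\supseteq\mathcal M_{01}\cup\{J\}$ and $\mathcal M_{11}\supseteq\mathcal M_{01}\cup\{J'\}$. If $|\mathcal M_{01}|=1$, then $\xi_{00}+\xi_{11}\ge1/2\ge\xi_{10}+\xi_{01}$. If $|\mathcal M_{01}|>1$, then $\xi_{00}=\xi_{11}=1/2$. ∎

For $B$ disjoint from $X$, put $\Gamma(X,B)=\sum_j|A_j\cap B|\,\psi'(u_j(X\cup B))$. Adding $B$ raises $g$ by at most $\Gamma$, by convexity. It raises $h$ by at most $2\Gamma$, as one sees from a maximizer at $X\cup B$. Both functions are monotone, so
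$$-\tfrac12\le W_r(X\cup B)-W_r(X)\le3\Gamma(X,B)+\tfrac12. \tag{7}$$

### 5.3 Ties Are Frequent

Call a balanced $X$ *sensitive* if $g(X)\le\Lambda$, it has exactly two maximizers, and
$$\Gamma(X,B)\le3|B|\ln n\quad\text{for all }B\subseteq V\setminus X\text{ with }|B|\le3M^2. \tag{8}$$

**Proposition 4.** *The $A_j$ can be chosen so that an $\Omega(1/\lambda)$ fraction of all sets are sensitive and, for all $B\subseteq V$ and $y\in[0,1]^K$,*
$$\sum_jy_j|A_j\cap B|\le2\Big(\frac{|B|}M+\ln K\Big)\sum_jy_j+2|B|\ln n. \tag{9}$$

*Proof.* Inequality (9) is affine in $y$, so it suffices to check it for indicators of non-empty sets $J$, and for non-empty $B$. The exponential of its left side has mean at most $e^{2|J||B|/M}$. So it fails with probability at most $K^{-2|J|}n^{-2|B|}$, and these probabilities sum to $O(1/n)$.

At least $3/4$ of all sets are balanced. By averaging, it remains to show that a fixed balanced $X$ is sensitive with probability $\Omega(1/\lambda)$. Write $u_j=u_j(X)$.

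*Condition (8).* Condition on the sets $A_j\cap X$, and suppose $g(X)\le\Lambda$. Fix a non-empty $B$ as in (8). The variables $N_j=|A_j\cap B|$ are independent binomials. Put $y_j=\psi'(u_j+w)\le e^2\psi'(u_j)$, so that $\sum y_j=O(M)$ by (4).

The $j$th term of $\Gamma$ is at most $y_jN_j$ if $N_j\le w$, and at most $2N_j-w$ otherwise. Its exponential therefore has mean at most
$$e^{2y_j|B|/M}+e^{20M-w}\le e^{2y_j|B|/M}+1/K.$$
Hence $\mathbb Ee^{\Gamma}\le e^{O(|B|)}$. Markov's inequality and a union bound over $B$ show that (8) fails with probability $O(n^{-2})$.

*Exactly two maximizers.* Remove the conditioning. For $1\le k\le\tau$, let $\mathcal E_{j,k}$ be the event that $u_j=\tau-k$ and exactly $k-1$ other values exceed $\tau-k$. For fixed $j$, consider the sequence
$$|\{j'\ne j:u_{j'}>\tau-k\}|-(k-1),\qquad k=1,\dots,\tau.$$
It starts non-negative and drops by at most one per step. By (4) and (5), it ends non-positive with probability at least $1/2$, and then it hits zero. It is independent of $u_j$, and $\tau\le w$. So Proposition 2 gives $\sum_{j,k}\Pr[\mathcal E_{j,k}]=\Omega(1/\lambda)$.

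Put $y=\tau-k$. Let $\mathcal E'_{j,k}\subseteq\mathcal E_{j,k}$ require also that, for each $1\le d\le\tau$, each of the intervals $(y,y+d]$ and $[\max(y-d,0),y]$ contains fewer than $d$ of the other values.

Condition on $\mathcal E_{j,k}$ and on which values exceed $y$. The values remain independent. By Proposition 2, each of the $k-1$ larger ones has point probabilities $O(1/w)$. Each remaining one has point probabilities $O(1/(\lambda K))$ on the non-negative integers, since $\Pr[u_j\le0]\ge1/2$ by Chebyshev's inequality. Each interval thus contains $O(d/\lambda)$ values in expectation, and at least $d$ values with probability at most $O(d/\lambda)^d/d!=O(1/\lambda)^d$. Summing over $d$ gives $\Pr[\mathcal E'_{j,k}\mid\mathcal E_{j,k}]=1-o(1)$.

Sort the values as $u_{(1)}\ge u_{(2)}\ge\cdots$. The best value of $\Phi$ at size $l$ exceeds that at size $l-1$ by $u_{(l)}-(\tau-l)$. On $\mathcal E'_{j,k}$ this is positive for $l<k$, zero for $l=k$, and negative for $k<l\le\tau$. No other value equals $u_j$. So there are exactly two maximizers, of sizes $k-1$ and $k$, and they differ in $j$.

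In particular the events $\mathcal E'_{j,k}$ are disjoint, and their union has probability $\Omega(1/\lambda)$. The failure probabilities of $g(X)\le\Lambda$, (8) and (9) are all $o(1/\lambda)$. ∎

### 5.4 Extension To All Sets

Fix the $A_j$ as in Proposition 4. Put $R=10\ln n$ and
$$\widetilde W_r(X)=\max\{W_r(X\cup B)-R|B|:B\subseteq V\setminus X,\ |B|\le3M^2\}. \tag{10}$$
By (7) and (8), $\widetilde W_r=W_r$ on sensitive sets.

**Proposition 5.** *Suppose $g(X)\le4\Lambda$. Then $\widetilde W_r$ is supermodular on every square with bottom corner $X$, and $|\widetilde W_r(X\cup i)-\widetilde W_r(X)|\le R$ for all $i$.*

*Proof.* For disjoint $Y,B$ with $|B|\le4M^2$, inequalities (4) and (9) give
$$\Gamma(Y,B)\le O(g(Y\cup B)/\lambda)+2|B|\ln n. \tag{11}$$
We have $g(X\cup B)\le4\Lambda+\Gamma(X,B)$ and $M^2\ln n=o(\Lambda)$. So (11) implies that every superset of $X$ with at most $4M^2$ extra items lies in $\mathcal G$.

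Let $Y\supseteq X$ have at most two extra items. For $M^2\le|B|\le3M^2$, (11) now gives $\Gamma(Y,B)\le O(M^2)+2|B|\ln n\le3|B|\ln n$. By (7), such a $B$ is worse than $\emptyset$ in (10). Hence every optimal $B$ at $Y$ has $|B|<M^2$.

Let $T_1$ and $T_2$ be optimal supersets for $X\cup i$ and $X\cup l$. Their union is feasible for $X\cup\{i,l\}$ and lies in $\mathcal G$. Their intersection is feasible for $X$. The total penalty is unchanged, so Proposition 3 gives supermodularity.

Finally, $T_1$ is feasible for $X$, so $\widetilde W_r(X)\ge\widetilde W_r(X\cup i)-R$. Adding $i$ to an optimal superset for $X$ gives $\widetilde W_r(X\cup i)\ge\widetilde W_r(X)-1/2$, by (7). ∎

*Proof of Proposition 1.* Let $\sigma(y)=y$ for $y\le3\Lambda$. Let $\sigma'$ fall linearly from 1 to 0 on $[3\Lambda,4\Lambda]$ and vanish afterwards. With $a$ ranging over integers, define
$$Q_r(X)=\widetilde W_r(X)+\big(\big||X|-n/2\big|-Mw\big)_+,$$
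$$f_r(X)=4\Lambda-\sigma(Q_r(X))+(R+1)^2\Big(14|X|-\frac1\Lambda\sum_{|a-n/2|\le6\Lambda}(|X|-a)_+\Big).$$

*Submodularity.* Consider a square with bottom corner $X$. If $Q_r\ge4\Lambda$ at all its corners, then $\sigma\circ Q_r$ is constant there, and the rest of $f_r$ is concave in $|X|$.

Otherwise, $\widetilde W_r\ge g\ge0$ implies that $g(X)\le4\Lambda$ and that the middle level $|X|+1$ is within $6\Lambda$ of $n/2$. By Proposition 5, $Q_r$ is supermodular on the square and changes by at most $R+1$ along the edges from $X$. Since $\sigma$ is non-decreasing and $\sigma'$ is $(1/\Lambda)$-Lipschitz, the second difference of $\sigma\circ Q_r$ is at least $-(R+1)^2/\Lambda$. The term $a=|X|+1$ compensates for this.

*Monotonicity and range.* Adding an item raises the large bracket by between 1 and 14. It raises $\sigma\circ Q_r$ by at most $R+1$ if $Q_r(X)<4\Lambda$, and cannot raise it otherwise. So $f_r$ is monotone, with values in $[0,O(n\log^2n)]$.

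*Property (a).* Changing a bit of $r$ from 0 to 1 never increases $f_r$. It lowers $f_r$ by exactly $1/4$ on each sensitive set with that key, because there $Q_r=W_r\le2\Lambda+1/2\le3\Lambda$.

A key specifies $X\cap A_j$ for some $j$ with $u_j(X)\ge0$, and hence $|A_j|\ge b$. So the sets with a given key have measure at most $2^{-b}$. As $m\le2^{b/2}$, we can greedily divide the keys into $m$ classes, each carrying sensitive sets of measure $\Omega(1/(\lambda m))$. Let $f_z=f_r$, where $r$ equals $z_c$ on class $c$.

*Property (b).* For fixed $X$, the value $f_z(X)$ is a known function of the maximum in (10). Each term of that maximum is either a known constant or has the form $\alpha+z_c/4$ with $\alpha$ and $c$ known. List the latter terms by decreasing $\alpha$. Once a bit equal to 1 has been read, no later term can be larger, and the maximum is determined. ∎
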